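# Which Cutting Planes Proofs Yield Lower-Bound Certificates for Optimal Classical Planning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower-bound certificates prove that a plan is optimal by means of an inductive invariant given as a pseudo-Boolean circuit. They were proposed as a format for all heuristics whose inferences have short pseudo-Boolean proofs. We study how far this holds for heuristics defined by integer programs. For state-equation and landmark constraints, proofs with split cuts on integer operator counts always yield certificates with polynomial overhead. So do cutting planes proofs for the standard 0-1 program for $h^+$ on delete-free tasks.

Both results break down after a small change: writing the counts in binary, or giving a single action delete effects. In each case we construct unit-cost tasks where a polynomial-size cutting planes proof, without reification, shows that the heuristic is perfect in the initial state. These tasks have no polynomial-size certificates unless polynomial-size circuits approximate the closest vector problem within a factor $O(n^{2.5})$. For invariants given by monotone real circuits, we prove an exponential lower bound unconditionally.

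## Introduction

An optimal planner claims that no cheaper plan exists, and a certificate lets others check this claim. After work on unsolvability (Eriksson, Röger, and Helmert 2017) and a first treatment of optimality (Mugdan, Christen, and Eriksson 2023), Dold et al. (2025) introduced *lower-bound certificates*. Such a certificate consists of a pseudo-Boolean (PB) circuit over states and costs, together with proofs that the circuit is an invariant excluding cheap goal states. Helmert and Schindler (2026) relate planning certificates to those used in hardware model checking.

Dold et al. show how to log these certificates for A\* with pattern databases and $h^{\max}$. They state that the approach extends to every heuristic whose inferences can be expressed efficiently as PB reasoning. The natural test cases are heuristics defined by integer programs, such as operator counting (Pommerening et al. 2014) and the optimal delete relaxation $h^+$ (Imai and Fukunaga 2015). PB solvers can log proofs for such programs (Koops et al. 2025), so one would like to import these proofs.

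The difficulty is that the solver reasons about a whole plan, while an invariant sees only the current state and cost. It must therefore act as an interpolant between the two parts of a plan. With reification, trouble is to be expected, because extended Frege has no feasible interpolation if RSA is secure (Krajíček and Pudlák 1998). Plain cutting planes does have feasible interpolation (Pudlák 1997), which suggests that proofs without reification can be imported. We show that this depends on what the variables of the program mean.

| Program | Reasoning | Tasks | Always a certificate of polynomial size? |
|---|---|---|---|
| Operator counts | split cuts on integers | all | yes (Theorem 1) |
| $h^+$ | cutting planes | delete-free | yes (Theorem 1) |
| $h^+$ | linear relaxation | all | yes (Theorem 1) |
| Operator counts in binary | cutting planes | unit-cost | no\* (Theorem 3) |
| $h^+$ | cutting planes | unit-cost, one deleting action | no\* (Theorem 3) |

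\*Unless $\mathrm{GapCVP}_{42n^{2.5}}$ has polynomial-size circuits.

The negative results bound the size of the invariant alone, so stronger derivation rules would not help. A bound of this kind needs some assumption: if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the reachable state-cost pairs always have a small circuit.

Our positive results adapt subadditive duality (Wolsey 1981; Blair and Jeroslow 1982) and interpolation for split cuts (Dash 2010). They add a single invariant for all states and proofs of its inductivity. Our negative results use the known strength of products of variables in proofs (Pudlák 2003; Atserias and Bonet 2004). Lattice problems have been used against stronger proof systems by Arteche, Carenini, and Gray (2024), and a recent preprint (arXiv:2612.38111) shows that Boolean bounds can shorten cutting planes proofs exponentially. The new point here is that standard planning encodings already contain products of the choices made before and after a state, although no state records them.

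After the background, we define the programs and convert their proofs into certificates. We then give the two task constructions and derive the lower bounds. Proofs of routine lemmas are in the appendix.

## Background

### STRIPS Planning Tasks

A task $\Pi=\langle\mathcal V,\mathcal A,I,G\rangle$ has state variables $\mathcal V$, actions $\mathcal A$, an initial state $I\subseteq\mathcal V$ and a goal $G\subseteq\mathcal V$. An action $a$ has a cost in $\mathbb N_0$ and is applicable in a state $s\supseteq\mathit{pre}(a)$. It leads to $s[a]=(s\setminus\mathit{del}(a))\cup\mathit{add}(a)$, where $\mathit{add}(a)$ and $\mathit{del}(a)$ are disjoint. The optimal plan cost is $h^*(I)$, and $h^+(I)$ is the optimal cost when delete effects are ignored.

### Pseudo-Boolean Proofs

We write constraints as $f\ge0$, where $f$ is an affine form with integer coefficients and $\bar x=1-x$. An equation is a pair of constraints. The norm $\|f\|$ is the sum of the absolute values of the coefficients and the constant.

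A *cutting planes proof* uses literal axioms, linear combination, division and saturation. The system CPR of Dold et al. adds reverse unit propagation (RUP), reification, and a strengthening rule that we use only for proofs by contradiction. Sizes are measured in bits.

Cutting planes is implicationally complete. Hence a consequence of constantly many constraints has a constant-size derivation if the number of variables and all coefficients involved are bounded. We say that it follows *locally*.

### Lower-Bound Certificates

Fix a bound $B\ge1$. A PB circuit is a sequence of reifications, called gates. Its inputs are the state variables and the bits of a cost $c$.

**Definition 1.** An *invariant* is a set $J$ of state-cost pairs such that

1. $\langle I,0\rangle\in J$;
2. if $\langle s,c\rangle\in J$, $a$ is applicable in $s$ and $c+\mathit{cost}(a)<B$, then $\langle s[a],c+\mathit{cost}(a)\rangle\in J$;
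3. $J$ contains no $\langle s,c\rangle$ with $G\subseteq s$ and $c<B$.

A *lower-bound certificate* is a PB circuit for $J$ with CPR proofs of these three properties.

The proofs use the task encoding of Dold et al. In it, $r_I$ and $r_G$ reify being the initial state and being a goal state, and $\mathit{cost}_{\ge B}$ reifies $c\ge B$. Primed variables describe the successor. The variable $r_a$ implies the preconditions, effects and frame conditions of $a$, as well as $c'=c+\mathit{cost}(a)<B$. Finally, $r_T$ is the disjunction of all $r_a$.

## Integer Programs for Heuristics

For a set $R$ with $I\subseteq R\subseteq\mathcal V$ and $G\not\subseteq R$, every plan uses an action from the *landmark*
$$L_R=\{a\mid \mathit{pre}(a)\subseteq R,\ \mathit{add}(a)\not\subseteq R\}.$$
A proof may use any of these landmarks.

**Definition 2.** The *counting program* has integer variables $Y_a\ge0$. Its constraints are the budget $\sum_a\mathit{cost}(a)Y_a\le B-1$, the landmark constraints $\sum_{a\in L_R}Y_a\ge1$, and for every $v\in\mathcal V$ the state equation (Bonet 2013)
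$$[v\in I]+\sum_{a:\,v\in\mathit{add}(a)\setminus\mathit{pre}(a)}Y_a-\sum_{a:\,v\in\mathit{pre}(a)\cap\mathit{del}(a)}Y_a\ \ge\ [v\in G].$$
For a unit-cost task, the *binary counting program* replaces $Y_a$ by $\sum_{i=0}^{\lceil\log_2B\rceil}2^iY_{a,i}$ with 0-1 variables $Y_{a,i}$.

**Definition 3.** The *relaxation program* has 0-1 variables $U_a$ for actions, $U_v$ for $v\notin I$, and $E_{a,v}$ for $v\in\mathit{add}(a)\setminus I$. It has the budget and landmark constraints over the $U_a$, and for all $v\notin I$
$$U_v\ge1\ \ (v\in G),\qquad U_v\ge U_a\ \ (v\in\mathit{pre}(a)),\qquad U_a\ge E_{a,v},\qquad U_v=\sum\nolimits_aE_{a,v}.$$

This is the program of Imai and Fukunaga (2015) with landmarks in place of their time labels. It is infeasible exactly if $h^+(I)\ge B$ (Bonet and Helmert 2010). The short refutations in our negative results use no landmark constraints, so they also refute the version with time labels.

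## From Split Proofs to Certificates

It is convenient to have a single rounding rule, a form of the split cuts of Cook, Kannan, and Schrijver (1990). For integer affine forms $f,g$ and integers $\alpha,\beta\ge1$, the *split rule* is
$$\frac{f+\alpha g\ge0\qquad f+\beta(1-g)\ge0}{f\ge0}.$$
It is sound because $g\le0$ or $g\ge1$.

A *split refutation* starts from $1\ge0$ and the constraints of a program, including its variable bounds. It uses this rule and nonnegative integer combinations of two lines. Its last line is $f\ge0$ for a negative constant $f$.

**Lemma 1.** Split refutations simulate division, and over 0-1 variables also saturation and RUP, with polynomial overhead.

### Trackers

A *term* is an integer affine form over the inputs and gates of a circuit. For each action $a$ and program variable $X$, we will fix a term $\delta_a(X)$ that says by how much applying $a$ increases $X$. For $f=f_0+\sum_Xf_XX$, let $\delta_a(f)=\sum_Xf_X\delta_a(X)$.

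The idea is to attach to every line $f\ge0$ a term that never exceeds the value of $f$ accumulated so far, and is nonnegative in cheap goal states.

**Definition 4.** A *tracker* for $f\ge0$ is a term $\hat f$ with CPR proofs of

- (T1) $r_I\Rightarrow\hat f\le f_0$,
- (T2) $r_a\Rightarrow\hat f'\le\hat f+\delta_a(f)$ for every action $a$,
- (T3) $r_G\wedge\overline{\mathit{cost}_{\ge B}}\Rightarrow\hat f\ge0$.

Here $r\Rightarrow p\ge0$ stands for $p+K\bar r\ge0$ with $K\ge\|p\|$, and similarly with two conditions. Its negation yields $r=1$ and $p\le-1$. We can therefore prove it by deriving a contradiction from these two assumptions.

Trackers need a little arithmetic.

**Lemma 2.** Let $p,q$ be terms and $d\ge1$. In polynomial time, we can add gates and obtain the following, with CPR proofs.

1. A term $\lfloor p/d\rfloor$ with $0\le p-d\lfloor p/d\rfloor\le d-1$. It has $O(\log(\|p\|+2))$ variables and norm $O(\|p\|+1)$.
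2. A gate $b\Leftrightarrow p\ge q$ and a term $\max(p,q)$ that is at least $p$ and at least $q$, equals $p$ if $b$, and equals $q$ if $\bar b$. Its norm is $O(\|p\|+\|q\|)$.

The next lemma is the core of the conversion.

**Lemma 3.** From trackers $p_1,p_2$ for the premises of a split step, we can construct in polynomial time a tracker for its conclusion. Its value is
$$\hat f=\max_{\lambda\in\mathbb Z}\min\{p_1+\alpha\lambda,\ p_2-\beta\lambda\}.\tag{1}$$

*Proof.* Let $\theta=\lfloor(p_2-p_1)/(\alpha+\beta)\rfloor$ and $\hat f=\max(p_2-\beta(\theta+1),\,p_1+\alpha\theta)$. Let $b$ be the gate of this maximum, and let $\lambda=\theta+b$. By cases on $b$, using $(\alpha+\beta)\theta\le p_2-p_1\le(\alpha+\beta)(\theta+1)$, we derive
$$\text{(a) }\hat f\ge p_1+\alpha\theta,\quad\text{(b) }\hat f\ge p_2-\beta(\theta+1),\quad\text{(c) }\hat f\le p_1+\alpha\lambda,\quad\text{(d) }\hat f\le p_2-\beta\lambda.$$
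These imply (1). In each case below, two divisions give a contradiction.

For (T1), assume $r_I$ and $\hat f\ge f_0+1$. We have $p_1\le f_0+\alpha g_0$ and $p_2\le f_0+\beta(1-g_0)$. Then (c) gives $\alpha(g_0+\lambda)\ge1$, and (d) gives $\beta(1-g_0-\lambda)\ge1$.

For (T2), assume $r_a$ and $\hat f'\ge\hat f+\delta_a(f)+1$. We have
$$p_1'\le p_1+\delta_a(f)+\alpha\delta_a(g),\qquad p_2'\le p_2+\delta_a(f)-\beta\delta_a(g).$$
Let $\kappa=\lambda'+\delta_a(g)-\theta$. From (a) and the primed (c) we get $\alpha\kappa\ge1$. From (b) and the primed (d) we get $\beta(1-\kappa)\ge1$.

For (T3), assume its conditions and $\hat f\le-1$. We have $p_1,p_2\ge0$. Then (a) gives $\alpha\theta\le-1$, and (b) gives $\beta(\theta+1)\ge1$. ∎

### Trackers for the Programs

We use gates $\mathit{in}_R$ for "the state is a subset of $R$" and $\mathit{new}_a$ for "some add effect of $a$ is false".

In the counting program, let $\delta_a(Y_a)=1$. In the relaxation program, let $\delta_a(U_a)=\mathit{new}_a$, and let $\delta_a(U_v)=\delta_a(E_{a,v})=\bar v$ for $v\in\mathit{add}(a)\setminus I$. All other increments are $0$.

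**Lemma 4.** The following terms are trackers with polynomial-size proofs, for the counting program on all tasks and for the relaxation program on delete-free tasks.

| Constraint | Tracker |
|---|---|
| budget | $B-1-c$ |
| landmark $L_R$ | $-\mathit{in}_R$ |
| state equation for $v$ | $v-[v\in G]$ |
| $U_v\ge1$ | $v-1$ |
| $U_v\ge U_a$ | a gate for $v\wedge\mathit{new}_a$ |
| $U_v\le1$ and $E_{a,v}\le1$ | $\bar v$ |
| $U_a\le1$ | $\mathit{new}_a$ |
| all others | $0$ |

For linear programming bounds, the counting program is as strong as the relaxation program.

**Lemma 5.** If the relaxation program has no real solution, then the budget and landmark constraints have no real solution $Y\ge0$.

**Theorem 1.** A lower-bound certificate for $\Pi$ and $B$ can be computed in polynomial time from

1. a split refutation of the counting program, or
2. if $\Pi$ is delete-free, a refutation of the relaxation program by cutting planes, RUP and split steps.

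If the relaxation program has no real solution, a polynomial-size certificate exists for any $\Pi$.

*Proof.* By Lemma 1, we may assume a split refutation. Lemma 4 gives trackers for its axioms. A linear combination of trackers tracks the same combination of lines, and Lemma 3 handles splits.

After each step, we replace the new tracker $p$ by $\lfloor p/1\rfloor$. A step with multipliers at most $K$ increases the largest norm by a factor $O(K+1)$. So all trackers have polynomially many variables and polynomial bit length.

The last line has $f_0\le-1$ and $\delta_a(f)=0$. Take the gate for $\hat f\le-1$ as the output. Then (T1) and (T3) give properties 1 and 3 of Definition 1. Condition (T2) gives property 2 for each $r_a$, and one RUP step extends it to $r_T$.

For the last claim, apply Lemma 5. A basic Farkas certificate combines at most $|\mathcal A|+1$ constraints with integer multipliers of polynomial length. This is a split refutation of the counting program. ∎

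The construction also serves a heuristic inside A\*. For an evaluated state $s$, replace $I$ by $s$ and the budget by $h(s)-1$. The tracker $B-1-c$ then satisfies (T1) under the extra condition $c\ge B-h(s)$. This gives the three lemmas that Dold et al. require of a heuristic, except that the circuit reads the cost bits instead of their threshold variables.

## Tasks Without Small Certificates

Let $F$ be a CNF over $Z\cup X$ and $H$ a CNF over $Z\cup W$. The sets $Z,X,W$ are disjoint, $X$ and $W$ are nonempty, and no clause is empty.

**Definition 5.** A *product refutation* of $(F,H)$ is a cutting planes refutation of $F\cup H$ together with, for all $x\in X$ and $w\in W$, a 0-1 variable $x\otimes w$ and the axioms
$$x\otimes w\le x,\qquad x\otimes w\le w,\qquad x\otimes w\ge x+w-1.$$
A *separator* is a Boolean function on assignments $\zeta$ of $Z$. It is $0$ if $F$ is satisfiable under $\zeta$, and $1$ if $H$ is satisfiable under $\zeta$.

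We build tasks whose programs contain the products, while every invariant is a separator.

**Theorem 2.** Let $(F,H)$ have a product refutation of size $S$. From $F$ and $H$ we can construct in polynomial time unit-cost tasks $\Pi_1,\Pi_2$ with optimal plan costs $B_1,B_2$ such that the following hold.

1. Only one action of $\Pi_1$ has delete effects. The relaxation program for $\Pi_1,B_1$ has a cutting planes refutation of size polynomial in $S$ and the size of $(F,H)$.
2. The binary counting program for $\Pi_2,B_2$ also has such a refutation.
3. For each of the two tasks, there are a cost $c_0$ and states $s_\zeta$ such that $\zeta\mapsto[\langle s_\zeta,c_0\rangle\notin J]$ is a separator for every invariant $J$. As a function of $\zeta$, each variable of $s_\zeta$ is a constant or a disjunction of $Z$-literals that occur in $H$.

We prove this in the next two subsections. First add the clause $x\vee\bar x$ to $F$ for every $x\in X$, and $w\vee\bar w$ to $H$ for every $w\in W$. Clauses of $F$ and $H$ count as distinct even if they coincide.

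Both tasks start in the empty state. They have a *cell* $\langle\ell,m\rangle$ for every literal $\ell$ over $X$ and literal $m$ over $W$. For a literal over $X$, $\mathit{store}(\ell)$ is its row of cells. For a literal over $W$, it is its column.

### The Delete Relaxation

Task $\Pi_1$ also has a variable $\langle\ell\rangle$ for every literal $\ell$ over $Z$, with $\mathit{store}(\ell)=\{\langle\ell\rangle\}$. Its goal variables are $\mathit{done}_y$ for $y\in Z\cup X\cup W$, $\mathit{done}_C$ for every clause $C$, and $\mathit{done}_*$. Let $M$ be their number and $B_1=M+1$. The actions are as follows.

- $\mathit{set}_\ell$ adds $\mathit{store}(\ell)$ and $\mathit{done}_y$, where $y$ is the variable of $\ell$.
- $\mathit{test}_{C,\ell}$, for $\ell\in C$, requires $\mathit{store}(\ell)$ and adds $\mathit{done}_C$.
- $\mathit{erase}$ adds $\mathit{done}_*$. It deletes all cells, and all $\langle\ell\rangle$ for which $\ell$ does not occur in $H$.
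- $\mathit{fill}$ adds all non-goal variables.

There is a plan of cost $M+1$: apply $\mathit{fill}$, then one action per goal variable, with $\mathit{erase}$ last.

*The refutation.* For each goal variable, the program implies that the $U_a$ of its achievers sum to at least $1$. These $M$ groups partition the actions other than $\mathit{fill}$. With the budget $M$, linear combinations show that each sum equals $1$ and that $U_{\mathit{fill}}=0$. Writing $S_\ell=U_{\mathit{set}_\ell}$, we get
$$\text{(a) }S_\ell+S_{\bar\ell}=1,\qquad\text{(b) }U_{\langle\ell,m\rangle}\le S_\ell+S_m,\qquad\text{(c) }U_{\langle\ell\rangle}\le S_\ell.$$

Next we derive (d) $U_{\mathit{test}_{C,\ell}}\le S_\ell$. For $\ell$ over $Z$, this follows from (c). For $\ell$ over $X$, pick any $w\in W$ and add (b) for the preconditions $\langle\ell,w\rangle$ and $\langle\ell,\bar w\rangle$. With (a), this gives $2U_{\mathit{test}_{C,\ell}}\le2S_\ell+1$, and we divide by $2$. Literals over $W$ are symmetric. Summing (d) over $\ell\in C$ gives $\sum_{\ell\in C}S_\ell\ge1$ for every clause $C$.

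For an added clause $C=\ell\vee\bar\ell$, both sides of (d) sum to $1$ over the two literals, so (d) is an equation. The precondition constraints then give
$$\text{(e) }U_{\langle\ell,m\rangle}\ge S_\ell\quad\text{and}\quad U_{\langle\ell,m\rangle}\ge S_m.$$

Substitute $S_y$ for each variable $y$, and $1-U_{\langle\bar x,\bar w\rangle}$ for $x\otimes w$. We have derived all clauses, and the product axioms follow from (a), (b) and (e). The substituted product refutation completes the proof. In particular, $h^+(I)=h^*(I)=B_1$.

*The separator.* Let $s_\zeta$ contain $\mathit{done}_*$, the goal variables for $Z\cup X$ and for the clauses of $F$, and all $\langle\ell\rangle$ such that $\ell$ is true under $\zeta$ and occurs in $H$. Let $c_0$ be the number of goal variables in $s_\zeta$.

Suppose $F$ is satisfiable under $\zeta$. Set the true literals of a satisfying assignment to $Z\cup X$, test one true literal in each clause of $F$, and erase. This reaches $s_\zeta$ at cost $c_0$, so $\langle s_\zeta,c_0\rangle\in J$.

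Suppose $H$ is satisfiable under $\zeta$. Starting in $s_\zeta$, set the true literals over $W$ and test each clause of $H$. This reaches the goal at total cost $M<B_1$, so $\langle s_\zeta,c_0\rangle\notin J$.

### Binary Operator Counts

Task $\Pi_2$ has the cells and the goal variables $\mathit{done}_y$ and $\mathit{done}_C$. Here $\mathit{store}(\ell)=\emptyset$ for literals over $Z$. The actions are as follows.

- $\mathit{make}_{\ell,m}$ adds the cell $\langle\ell,m\rangle$.
- $\mathit{set}_\ell$ requires and deletes $\mathit{store}(\ell)$. It adds $\mathit{done}_y$ for the variable $y$ of $\ell$, and $\mathit{done}_C$ for all $C\ni\ell$.
- $\mathit{fill}$ adds all $\mathit{done}_C$.

Setting one literal per variable, each directly after making its cells, costs
$$M=|Z|+|X|+|W|+4|X||W|.$$
Adding $\mathit{fill}$ gives a plan of cost $B_2=M+1$.

*The refutation.* Write $Y_\ell$ and $Y_{\ell,m}$ for the counts of $\mathit{set}_\ell$ and $\mathit{make}_{\ell,m}$. The state equation says that
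$$\sigma_y=Y_y+Y_{\bar y}-1\ge0,\qquad\sigma_{\ell,m}=Y_{\ell,m}-Y_\ell-Y_m\ge0,\qquad Y_{\mathit{fill}}+\sum\nolimits_{\ell\in C}Y_\ell\ge1.$$
We have the identity
$$\sum_aY_a=M+Y_{\mathit{fill}}+\sum_{\ell,m}\sigma_{\ell,m}+\sum_y(1+|\mathit{store}(y)|)\,\sigma_y.$$
With the budget $M$, linear combination and division show that $Y_{\mathit{fill}}$ and all $\sigma$ are zero.

Hence $Y_\ell\le1$ and $Y_{\ell,m}\le2$. Division shows that all digits vanish except the lowest digit $S_\ell$ of $Y_\ell$ and the two lowest digits $P_{\ell,m},Q_{\ell,m}$ of $Y_{\ell,m}$. We obtain $S_\ell+S_{\bar\ell}=1$, all clauses, and
$$P_{x,w}+2Q_{x,w}=S_x+S_w.$$
The product axioms for $Q_{x,w}$ follow locally, and we append the product refutation. In particular, $h^*(I)=B_2$.

*The separator.* Let $s_\zeta$ contain the goal variables for $Z\cup X$, for the clauses of $F$, and for those clauses of $H$ that contain a $Z$-literal true under $\zeta$. Let $c_0=|Z|+|X|+2|X||W|$.

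If $F$ is satisfiable under $\zeta$, setting a satisfying assignment reaches $s_\zeta$ at cost $c_0$, because every cell made is consumed. If $H$ is satisfiable under $\zeta$, setting $W$ leads from $s_\zeta$ to the goal at total cost $M$. As before, the invariant must contain $\langle s_\zeta,c_0\rangle$ in the first case and omit it in the second. This completes the proof of Theorem 2. ∎

### A Lower Bound for All Certificates

An instance of $\mathrm{GapCVP}_\gamma$ consists of a nonsingular matrix $A\in\mathbb Z^{n\times n}$, a target $t\in\mathbb Z^n$ and an integer $\rho\ge1$. It is *close* if the Euclidean distance from $t$ to $A\mathbb Z^n$ is at most $\rho$, and *far* if it exceeds $\gamma\rho$. The task is to tell these cases apart. We use $\gamma=42n^{2.5}$. Worst-case hardness for such polynomial factors is the usual kind of assumption in lattice cryptography.

Let $|k|_D$ be the distance from $k$ to the nearest multiple of $D$, and $|k|_{\mathbb Z}$ its distance to the nearest integer. We write $|y|_1$ and $|y|_2$ for vector norms. We use the following result.

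**Fact** (Håstad 1988). For all $A$ and $t$, there is a $y\ne0$ with $A^\top y\in\mathbb Z^n$ and
$$|y\cdot t|_{\mathbb Z}\ge|y|_2\cdot\mathrm{dist}(t,A\mathbb Z^n)/(6n^2+1).$$

For a parameter $N$, let $D=2^N$. The variables $Z$ encode, in two's complement, an $N\times(N+1)$ matrix $Q$ with entries in $[-D,D)$ and columns $Q_0,\dots,Q_N$. Call $Q$

- *solvable* if $Qx=0$ for some $x\in\{0,1\}^{N+1}$ with $x_0=1$;
- *obstructed* if $\sum_{j\ge1}|u\cdot Q_j|_D<|u\cdot Q_0|_D$ for some $u\in\{0,\dots,D-1\}^N$.

**Lemma 6.** There is a polynomial-time map that sends close instances to solvable matrices and far instances to obstructed matrices. The parameter $N$ is a fixed polynomial in the instance length.

*Proof.* By Cramer's rule, there is a $p$ of polynomial size such that all entries of $A^{-1}(t-e)$ have absolute value below $2^p$ whenever $|e|_2\le\rho$. Choose $q$ with $2\rho<2^q\le4\rho$. Let $\mathbf 1$ be the all-ones vector and
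$$Q_0=-(t+2^pA\mathbf 1+\rho\mathbf 1).$$
The other columns are $2^i$ times each column of $A$ for $0\le i\le p$, and $2^i$ times each unit vector for $0\le i<q$. Choose $N$ at least as large as the numbers of rows and columns, with $D>|\det A|\sum_j|Q_j|_1$, and pad with zeros.

In a close instance, $t=A\mu+e$ with $\mu\in\mathbb Z^n$ and $|e|_2\le\rho$. The binary digits of $\mu+2^p\mathbf 1$ and $e+\rho\mathbf 1$ solve $Q$.

In a far instance, the Fact and $|y|_1\le\sqrt n\,|y|_2$ give $|y\cdot t|_{\mathbb Z}>6\rho|y|_1$. Since $A^\top y$ is integral,
$$|y\cdot Q_0|_{\mathbb Z}>5\rho|y|_1\qquad\text{and}\qquad\sum_{j\ge1}|y\cdot Q_j|_{\mathbb Z}\le4\rho|y|_1.$$
The gap between these exceeds $|y|_1\ge1/|\det A|$. Let $u=\lfloor Dy\rfloor\bmod D$, padded with zeros. Then $|u\cdot Q_j|_D$ differs from $D\,|y\cdot Q_j|_{\mathbb Z}$ by at most $|Q_j|_1$. By the choice of $D$, the gap survives. ∎

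**Lemma 7.** In time polynomial in $N$, we can construct CNFs $F_N,H_N$ and a product refutation of them. Here $F_N$ is satisfiable under every solvable matrix, and $H_N$ under every obstructed matrix.

*Proof.* We encode a linear equation $f=0$ over 0-1 variables as follows. Move the negative terms to the other side and expand the coefficients in binary. Sum each side with full adders, each described by an equation $b_1+b_2+b_3=b_4+2b_5$, and equate the output bits. Write each of these small equations as clauses. Every solution of $f=0$ extends to the new variables, and $f=0$ is an integer combination of the small equations.

For a bit $z\in Z$, let $\omega_z$ be its signed weight, $i(z)$ its row and $j(z)$ its column.

The formula $F_N$ has variables $x_0,\dots,x_N$, the unit clause $x_0$, and definitions $\xi_z\leftrightarrow z\wedge x_{j(z)}$. For each row $i$, it encodes
$$f_i:=\sum_{z:\,i(z)=i}\omega_z\xi_z=0.$$
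This says that $Qx=0$.

The formula $H_N$ has unsigned $N$-bit numbers $u_i=\sum_b2^bu_{i,b}$, $r_j^+$, $r_j^-$, $\sigma$ and $\tau$, and signed $(2N+2)$-bit numbers $k_j$. It has definitions $\eta_{z,b}\leftrightarrow z\wedge u_{i(z),b}$, so that
$$g_j:=\sum_{z:\,j(z)=j}\ \sum_b\omega_z2^b\eta_{z,b}$$
has the value $u\cdot Q_j$. With $j$ ranging over $0,\dots,N$, it encodes
$$g_j=Dk_j+r_j^+-r_j^-,\qquad r_0^+-\sum_jr_j^-=1+\sigma,\qquad\sum_jr_j^+=D-1-\tau.\tag{2}$$
If $Q$ is obstructed, take $r_0^+=u\cdot Q_0\bmod D$ and $r_0^-=0$. For $j\ge1$, let $r_j^+$ and $r_j^-$ be the positive and negative parts of the remainder of least absolute value. Then $\sum_{j\ge1}(r_j^++r_j^-)<\min(r_0^+,D-r_0^+)$, so (2) can be satisfied.

Extend $\otimes$ bilinearly to affine forms over $X$ and $W$, with $x\otimes1=x$, $1\otimes w=w$ and $1\otimes1=1$. For a small equation $e=0$ of $F_N$ and any $w\in W$, the equation $e\otimes w=0$ follows locally. By linear combination, we can thus multiply every encoded equation of $F_N$ by any form over $W$. The symmetric statement holds for $H_N$.

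In particular, we derive $\sum_if_i\otimes u_i=0$. The equations
$$\xi_z\otimes u_{i(z),b}=x_{j(z)}\otimes\eta_{z,b}$$
follow locally, since both sides are the conjunction of the same three variables. They turn the previous equation into $\sum_jx_j\otimes g_j=0$. Multiplying the first equations of (2) by $x_j$ and summing gives
$$D\kappa+\varrho=0,\qquad\text{where }\kappa=\sum_jx_j\otimes k_j\text{ and }\varrho=\sum_jx_j\otimes(r_j^+-r_j^-).$$

The product axioms give $0\le x_j\otimes r\le r$ for every unsigned number $r$. With $x_0=1$, they give $x_0\otimes r_0^+=r_0^+$. So the last two equations of (2) yield $1\le\varrho\le D-1$, and hence $-(D-1)\le D\kappa\le-1$. Dividing by $D$ gives $\kappa\ge0$ and $\kappa\le-1$. ∎

**Theorem 3.** There are two families of unit-cost tasks, constructible in time polynomial in $N$, with the following properties.

1. In the first, only one action has delete effects, and a polynomial-size cutting planes refutation of the relaxation program proves $h^+(I)\ge h^*(I)$.
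2. In the second, a polynomial-size cutting planes refutation of the binary counting program proves the bound $h^*(I)$.
3. Suppose that either family has lower-bound certificates of size $S(N)$ for $B=h^*(I)$. Then $\mathrm{GapCVP}_{42n^{2.5}}$ on inputs of length $L$ has Boolean circuits of size polynomial in $L$ and $S(N)$, for some $N=L^{O(1)}$.

*Proof.* Apply Theorem 2 to $(F_N,H_N)$. Given a lattice instance, compute its matrix $\zeta$ by Lemma 6 and evaluate the circuit of the certificate on $\langle s_\zeta,c_0\rangle$. It accepts close instances and rejects far ones. PB gates have Boolean circuits of size polynomial in their bit length. ∎

Thus the certificates are superpolynomial unless this lattice problem has polynomial-size circuits. They have size $2^{N^{\Omega(1)}}$ if it needs circuits of size $2^{L^{\Omega(1)}}$.

The relaxation program ignores delete effects. So by Theorem 1, the first family has polynomial-size certificates once the deletes of $\mathit{erase}$ are removed. Restoring them only eliminates plans and leaves the optimal cost unchanged, yet under the lattice assumption it destroys all small certificates.

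### An Unconditional Lower Bound

In a *monotone real circuit*, each gate computes an arbitrary nondecreasing real function of at most two inputs. We say that an invariant has *monotone size* at most $S$ if, for each fixed cost, such a circuit with $S$ gates recognizes the states outside the invariant. The $h^{\max}$ invariants of Dold et al. have linear monotone size.

**Fact** (Pudlák 1997). Let $k=\lfloor\frac18(n/\log n)^{2/3}\rfloor$. A monotone real circuit on $n$-vertex graphs that accepts all $k$-cliques and rejects all complete $(k-1)$-partite graphs has $2^{\Omega((n/\log n)^{1/3})}$ gates.

**Theorem 4.** There are two families of tasks of size polynomial in $n$ with properties 1 and 2 of Theorem 3, respectively, for which the following hold with $B=h^*(I)$.

1. Every invariant has monotone size $2^{\Omega((n/\log n)^{1/3})}$.
2. The counting program is infeasible, but every split refutation of it has $2^{\Omega((n/\log n)^{1/3})}$ lines, whatever its coefficients and landmarks.

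*Proof.* We use the clique-colouring formulas, whose reduction to the pigeonhole principle through products is known (Atserias, Bonet, and Esteban 2002). Let $Z$ contain the edge variables $z_{uu'}$. Indices $u\ne u'$ range over vertices, $i$ over $k-1$ colours, and $j,j'$ over $k$ clique positions.

- $F$ has the clauses $\bigvee_ix_{u,i}$ and $\bar x_{u,i}\vee\bar x_{u',i}\vee\bar z_{uu'}$.
- $H$ has the clauses $\bigvee_uw_{j,u}$, the clauses $\bar w_{j,u}\vee\bar w_{j',u}$ for $j\ne j'$, and the clauses $\bar w_{j,u}\vee\bar w_{j',u'}\vee z_{uu'}$ for all $j,j'$.

For a fixed colour $i$, it follows locally that any two of the variables $x_{u,i}\otimes w_{j,u}$ sum to at most $1$. Cutting planes derives in polynomial size that their whole sum is at most $1$ (Cook, Coullard, and Turán 1987). The sum over all $i,j,u$ is therefore at most $k-1$.

On the other hand, the product axioms give
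$$\sum_ix_{u,i}\otimes w_{j,u}+(k-1)\bar w_{j,u}\ge1.$$
Division yields $\sum_ix_{u,i}\otimes w_{j,u}\ge w_{j,u}$. Summing over $u$ and $j$ shows that the total is at least $k$. This is a product refutation.

Apply Theorem 2. Since $Z$ occurs only positively in $H$, polynomially many monotone gates compute $s_\zeta$ from $\zeta$. The first claim now follows from the Fact.

The counting program is infeasible for $\Pi_1$ by its landmark constraints, as $h^+(I)=B$, and for $\Pi_2$ by Theorem 2. Consider the trackers of a split refutation at a fixed cost. Those of the axioms are nondecreasing in the state variables and need $O(|\mathcal V|)$ gates each. Linear combinations and the function (1) are single monotone real gates. The states outside the resulting invariant are those with $\hat f\ge0$ for the last line. So a refutation with $S$ lines gives monotone size $O(S|\mathcal V|)$, and the first claim applies. ∎

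In the second family, writing the same constraints in binary therefore shortens their proofs exponentially. These short proofs cannot be imported by first translating them back to integer counts.

## Conclusion

A short PB proof of a heuristic value does not by itself give a short lower-bound certificate, assuming that polynomial-factor lattice approximation is hard. Counts add up over the parts of a plan, so an invariant can follow split cuts on them. A variable saying that a fact is ever reached, or holding one digit of a count, does not add up in this way. It lets the proof combine choices that no single state records. For proof logging, this suggests keeping operator-counting cuts over the integer counts until after their conversion.

Our hard tasks show that short cutting planes proofs exist, but we do not claim that a particular solver finds them. One natural case also remains open: the 0-1 program with only the budget and landmark constraints. Theorem 1 covers its proofs on delete-free tasks, and on all tasks if the bounds $U_a\le1$ are not used. We do not know whether these bounds alone can prevent polynomial-size certificates.

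## Appendix

### Proof of Lemma 1

*Division by $d\ge2$.* Let $f\ge0$ be the conclusion. Adding lower-bound axioms and a constant to the premise gives $df+d-1\ge0$. Split with $g=f+1$, $\alpha=d-1$ and $\beta=1$. The second premise is $0\ge0$.

*Saturation.* Treat one literal at a time. Let the premise be $a\ell+r\ge A$, where $a>A\ge1$ and $r$ is a nonnegative combination of literals. Let $f=A\ell+r-A$. The premise is $f+(a-A)\ell\ge0$, and $f+A(1-\ell)=r\ge0$ follows from literal axioms. Split on $\ell$.

*RUP.* Suppose that assuming $f\le-1$ propagates $\ell_1,\dots,\ell_k$ and then falsifies a constraint. Let $K=\|f\|+1$ and $f_i=f+K\sum_{j\le i}\bar\ell_j$. We claim that $f_k\ge0$ and all $f_{i-1}+K\ell_i\ge0$ are derivable.

If the constraint responsible for the step is the assumption, the claimed line holds for all 0-1 assignments. It is then a combination of literal axioms and $1\ge0$. Otherwise, literal axioms and one division turn the responsible constraint into the corresponding clause. We multiply this clause by $K$ and add $f+K\ge0$. Splitting on $\ell_k,\dots,\ell_1$ now gives $f\ge0$. ∎

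### Proof of Lemma 2

CPR supports case distinctions. Given $b\Rightarrow C$ and $\bar b\Rightarrow C$, assume $\neg C$ and add it to both. Division gives $\bar b\ge1$ and $b\ge1$, a contradiction.

For part 1, let $k$ be minimal with $2^k>\|p\|$, and let $p_{k+1}=p+d2^k$. Literal axioms give $0\le p_{k+1}\le d2^{k+1}-1$. For $i=k,\dots,0$, add the gate $b_i\Leftrightarrow p_{i+1}\ge d2^i$ and let $p_i=p_{i+1}-d2^ib_i$. By cases on $b_i$, we derive $0\le p_i\le d2^i-1$. Take $\lfloor p/d\rfloor=\sum_i2^ib_i-2^k$, so that $p_0=p-d\lfloor p/d\rfloor$.

For part 2, write $p-q=w_0+\sum_iw_ix_i$ and add gates for $b\wedge x_i$. Take
$$\max(p,q)=q+w_0b+\sum_iw_i(b\wedge x_i).$$
All claims follow by cases on $b$. ∎

### Proof of Lemma 4

For the budget, (T1) is $c\ge0$ and (T3) is $c\le B-1$. Condition (T2) follows from $c'=c+\mathit{cost}(a)$, because the increment of $Y_a$ or $U_a$ is at most $1$.

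Every other condition involves constantly many state variables and gates, with constant coefficients. For each assignment to them that violates the condition, unit propagation from $r_I$, $r_a$ or $r_G$ finds a conflict. So RUP excludes these assignments, and the condition follows locally. Conditions (T1) and (T3) are immediate from the table. For (T2), let $b$ be the applied action. The propagations are as follows.

- *State equation.* The variable $v$ can rise only if $v\in\mathit{add}(b)\setminus\mathit{pre}(b)$. It falls if $v\in\mathit{pre}(b)\cap\mathit{del}(b)$.
- *Landmark.* If $\mathit{in}_R$ holds and $b\notin L_R$, then either a precondition is false or $\mathit{in}'_R$ holds. If $\mathit{in}_R$ holds and $b\in L_R$, then $\mathit{new}_b$ holds, so the increment is $1$ in both programs.

In the remaining cases, the task is delete-free. Hence $v'=v+\delta_b(U_v)$ for $v\notin I$. Also $\mathit{new}'_a\le\mathit{new}_a$ for all $a$, and $\mathit{new}'_b=0$.

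- *Goal constraints and upper bounds.* These follow from the three relations above and $\delta_b(E_{a,v})\le\delta_b(U_v)$.
- *$U_v\ge U_a$.* If $b=a$, then $v$ holds, so the tracker falls from $\mathit{new}_a$ to $0$. If $b\ne a$, it can rise only if $v$ becomes true, and then $\delta_b(U_v)=1$.
- *Trackers equal to $0$.* All increments are nonnegative, $\bar v\le\mathit{new}_a$ for $v\in\mathit{add}(a)$, and $\delta_b(U_v)=\sum_a\delta_b(E_{a,v})$. ∎

### Proof of Lemma 5

Let $Y\ge0$ satisfy the budget and landmark constraints, and write $Y(L)=\sum_{a\in L}Y_a$. Let $R(L)$ be the set of variables reachable in the delete relaxation without actions from $L$. Define
$$U_v=\min\big(\{1\}\cup\{Y(L)\mid v\notin R(L)\}\big),\qquad U_a=\min\big(\{1,Y_a\}\cup\{U_v\mid v\in\mathit{pre}(a)\}\big).$$
The budget and precondition constraints hold.

If $U_a<1$, there is a set $K_a$ with $Y(K_a)=U_a$ such that $a\in K_a$ or $\mathit{pre}(a)\not\subseteq R(K_a)$. We claim that
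$$v\notin R(L)\ \text{ implies }\ U_v\le\sum\nolimits_{a\in L}U_a.\tag{3}$$
This is clear if the sum is at least $1$. Otherwise, avoiding $K=\bigcup_{a\in L}K_a$ blocks all actions of $L$. So $v\notin R(K)$, and $U_v\le Y(K)\le\sum_{a\in L}U_a$.

If a goal variable $v$ lies outside $R(L)$, then $L$ contains the landmark $L_{R(L)}$, so $Y(L)\ge1$. Hence $U_v=1$ for all goal variables. Since $R(L_R)\subseteq R$ misses a goal variable, (3) gives the landmark constraints. Applied to the achievers of $v\notin I$, (3) lets us choose $0\le E_{a,v}\le U_a$ with sum $U_v$. This is a real solution of the relaxation program. ∎
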